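\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amssymb,amsmath}
\newcommand*{\QEDB}{\hfill\ensuremath{\square}}
\newcommand*{\QEDA}{\hfill\ensuremath{\blacksquare}}
\newcommand{\Rp}{\mathbb{R}_{\geq0}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Ki}{\mathcal{K}_\infty}
\newcommand{\one}{\mathbf{1}}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{\bf Fixed-Time ISS for Discrete-Time Networks:\\ Exact Lyapunov and Small-Gain Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give necessary and sufficient conditions for fixed-time input-to-state stability (FxT-ISS) in discrete time. First, a closed set is FxT-ISS if and only if there is a vector Lyapunov function satisfying a one-step extinction inequality. We determine the least number of components, and show that this number suffices to certify the true settling time. The function can be taken continuous when the dynamics are. Second, for finitely many subsystems, we characterize the continuous monotone gain operators that guarantee FxT-ISS. For max-type gains, every cycle must be a contraction and contain a bounded gain and a gain with a dead zone. Third, for max-type gains, we bound the settling time by a sum over the cycles. On strongly connected graphs with large enough cycle extinction times, the bound is sharp up to a constant depending only on the graph.
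\end{abstract}

\section{INTRODUCTION}
Input-to-state stability (ISS) of a discrete-time system \cite{JW} means that the influence of the initial state fades asymptotically. In deadbeat control and in finitely terminating algorithms, this influence should disappear after a number of steps that is the same for all initial states. The corresponding property is \emph{fixed-time} ISS (FxT-ISS). In continuous time, fixed-time stability \cite{Pol} is supported by converse Lyapunov theorems \cite{EP} and small-gain theorems \cite{TKP}. In discrete time, sufficient Lyapunov conditions appear in \cite{LH,TM}, and controllers for linear systems in \cite{MM}. Converse and small-gain results are available for finite-time ISS, where the settling time may depend on the initial state \cite{Mo1,Mo2}.

The closest works are two papers of Rubaiyat and Poveda. In \cite[Thm.~1]{RP1} they show that a scalar \emph{extinction-based} Lyapunov function implies FxT-ISS. In \cite[Thm.~2]{RP1} they prove a small-gain theorem for two subsystems, in which \emph{both} coupling gains are bounded, vanish near zero, and are contractions after a given rescaling. The companion paper \cite{RP2} shows that even nilpotent linear systems may have no such scalar function. It therefore uses finite-horizon functions, whose definition includes the fixed-time estimate for the multi-step transition map. It proves a converse for the origin of systems without inputs, and a second sufficient small-gain condition for two subsystems.

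In this paper, we replace both theorems of \cite{RP1} by equivalences. Theorem~\ref{thm:lyap} shows that a \emph{one-step} extinction inequality characterizes FxT-ISS once the Lyapunov function may be vector valued. It identifies all pairs (number of components, certified settling time) that a given system admits. For continuous dynamics, the case of one component describes exactly the systems covered by \cite[Thm.~1]{RP1}. Theorem~\ref{thm:sg} gives three conditions on a continuous monotone gain operator that are necessary and sufficient for all interconnections with that operator to be FxT-ISS. It allows any finite number of subsystems and needs no rescaling. Its corollaries contain the small-gain theorems of \cite{RP1} and \cite{RP2}. Theorem~\ref{thm:time} bounds the settling time of a max-type network in terms of the extinction times of its cycles, and gives lower bounds showing that all cycles can contribute.

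Several tools are borrowed. Vector Lyapunov functions go back to \cite{Bel}. Gain operators, aggregation functions, and condition (G1) below with its cyclic form come from ISS small-gain theory \cite{DRW,Ruf,LHJ}. Testing a monotone map at infinity along sets of coordinates is familiar from nonlinear Perron--Frobenius theory \cite{AGH}, and termination of triangular iterations is classical \cite{Rob}. Our converse construction uses available storage \cite{Wil} and finite sums along solutions \cite{GGLW,RP2}. The new step there is to saturate the summands and group them by residue classes of time.

\section{PRELIMINARIES}
\subsection{Notation}
The Euclidean norm is $|\cdot|$, the distance to a nonempty closed set $\A$ is $|\cdot|_\A$, and $[r]_+:=\max\{r,0\}$. On $\Rp^N$, inequalities and suprema are componentwise, and $\|s\|:=\max_i s_i$. The indicator vector of $I\subset\{1,\dots,N\}$ is $\one_I$, and $\one$ is the vector of ones. For a sequence $u$, we set $|u|_k:=\max_{0\leq j<k}|u(j)|$ and $|u|_0:=0$. Powers of maps denote iterates.

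A \emph{gain} is a continuous nondecreasing $\gamma:\Rp\to\Rp$ with $\gamma(0)=0$. It has a \emph{dead zone} if it vanishes near $0$, and it is in $\Ki$ if it is strictly increasing and unbounded. We often use that a nondecreasing $\omega:\Rp\to\Rp$ with $\omega(0^+)=0$ has a $\Ki$ majorant, namely $r+\int_1^2\omega(rt)\,dt$.

A \emph{walk} in a directed graph is a sequence $w=e_1\cdots e_L$ of consecutive edges, and $|w|:=L$. A \emph{path} is a walk with no repeated vertex. A \emph{cycle} is a nonempty closed walk with no other repetition of vertices, considered up to rotation. Self-loops are cycles. A walk \emph{along} a cycle $c$ is one that uses only edges of $c$.

\subsection{The Extinction Property for Gain Operators}
A \emph{gain operator} is a continuous map $\Gamma:\Rp^N\to\Rp^N$ with $\Gamma(0)=0$ that is monotone: $s\leq s'$ implies $\Gamma(s)\leq\Gamma(s')$. For $r\geq0$, let $\Gamma_{[r]}(s):=\Gamma(s)+r\one$. The next definition is a vector form of \cite[Def.~1]{RP1} and of the loop condition in \cite[Thm.~2]{RP2}.

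\begin{definition}\label{def:E}
A gain operator $\Gamma$ on $\Rp^N$ belongs to $\E_N^M$, where $M\geq1$, if there is $\kappa\in\Ki$ such that $\|\Gamma_{[r]}^M(s)\|\leq\kappa(r)$ for all $s\in\Rp^N$ and $r\geq0$. \QEDB
\end{definition}

This property can be tested without iterating $\Gamma$, by means of the following conditions.
\begin{itemize}
\item[(G1)] $\Gamma(s)\not\geq s$ for every $s\neq0$.
\item[(G2)] Every nonempty $I\subset\{1,\dots,N\}$ contains an $i$ such that $\Gamma_i(t\one_I)=0$ for some $t>0$.
\item[(G3)] Every nonempty $I\subset\{1,\dots,N\}$ contains an $i$ such that $\sup_{t\geq0}\Gamma_i(r\one+t\one_I)<\infty$ for all $r\geq0$.
\end{itemize}

\begin{lemma}\label{lem:E}
A gain operator $\Gamma$ belongs to $\E_N^M$ for some $M$ if and only if (G1)--(G3) hold. In that case there is $\varepsilon>0$ such that, for all $r\geq0$,
\begin{equation}\label{eq:Nsteps}
\Gamma^N(\varepsilon\one)=0,\qquad \Lambda(r):=\sup_s\|\Gamma_{[r]}^N(s)\|<\infty .
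\end{equation}
One may take $M=3N+\lfloor NH/\delta\rfloor$, with $H:=\max\{\varepsilon,\Lambda(0)\}$ and $\delta:=\min_{\varepsilon\leq\|s\|\leq H}\max_i(s_i-\Gamma_i(s))>0$. \QEDB
\end{lemma}

We call $\Gamma$ \emph{aggregated} if
\begin{equation}\label{eq:agg}
\Gamma_i(s)=\mu_i\big(\gamma_{i1}(s_1),\dots,\gamma_{iN}(s_N)\big),
\end{equation}
where the $\gamma_{ij}$ are gains, possibly zero, and each $\mu_i:\Rp^N\to\Rp$ is continuous, monotone, positive definite and radially unbounded. Sums and maxima are examples. If every $\mu_i$ is the maximum, $\Gamma$ is \emph{max-type}. The edge $e=(j\to i)$ carries the gain $\gamma_e:=\gamma_{ij}$, and a walk $w=e_1\cdots e_L$ carries $\gamma_w:=\gamma_{e_L}\circ\dots\circ\gamma_{e_1}$.

\begin{lemma}\label{lem:agg}
Let $\Gamma$ be aggregated. Then:
\begin{itemize}
\item[(a)] $\Gamma\in\E_N^M$ if and only if $\Gamma^M\equiv0$.
\item[(b)] (G2) holds if and only if every cycle contains a gain with a dead zone, and (G3) holds if and only if every cycle contains a bounded gain.
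\item[(c)] If $\Gamma$ is max-type, (G1) holds if and only if $\gamma_c(t)<t$ for all $t>0$, all cycles $c$, and all starting vertices. \QEDB
\end{itemize}
\end{lemma}

\begin{example}
Item (a) fails for general operators. The map $\Gamma(s)=(s_1s_2,0)$ satisfies $\Gamma^2\equiv0$, (G1) and (G2), yet all orbits of $\Gamma_{[1]}$ are unbounded. Here (G3) fails for $I=\{1\}$. \QEDB
\end{example}

\section{EXACT LYAPUNOV CONDITIONS FOR FXT-ISS}
Let $\A\subset\mathbb R^n$ be nonempty and closed, and consider
\begin{equation}\label{eq:sys}
x^+=g(x,u),\qquad x\in\mathbb R^n,\ u\in\mathbb R^m .
\end{equation}
The map $g$ need not be continuous unless we say so.

\begin{definition}\label{def:iss}
The set $\A$ is \emph{FxT-ISS with settling time $M\geq1$} if there are $\alpha,\gamma\in\Ki$ such that all solutions obey
\begin{subequations}\label{eq:iss}
\begin{align}
|x(k)|_\A&\leq\alpha(|x(0)|_\A)+\gamma(|u|_k), && k\geq0,\label{eq:issa}\\
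|x(k)|_\A&\leq\gamma(|u|_k), && k\geq M.\label{eq:issb}
\end{align}
\end{subequations}
It is \emph{FxT-ISS} if this holds for some $M$. \QEDB
\end{definition}

We do not require $M$ to be minimal. Since $a+b\leq\max\{2a,2b\}$, the definition is equivalent to \cite[Def.~2]{RP1} with a transient bound that vanishes from time $M$ on.

\subsection{Necessary and Sufficient Lyapunov-based Conditions}
\begin{definition}\label{def:V}
A map $V:\mathbb R^n\to\Rp^N$ is an \emph{$(N,M)$-extinction Lyapunov function} if there are $\alpha_1,\alpha_2,\chi\in\Ki$ and $\Gamma\in\E_N^M$ such that, for all $(x,u)$,
\begin{subequations}
\begin{align}
\alpha_1(|x|_\A)&\leq\|V(x)\|\leq\alpha_2(|x|_\A),\label{eq:Va}\\
V(g(x,u))&\leq\Gamma(V(x))+\chi(|u|)\one.\label{eq:Vb}
\end{align}
\end{subequations}
We call $\Gamma$ the operator of $V$. \QEDB
\end{definition}

The number of components that a system needs is determined by its behavior near $\A$ and far from $\A$.

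\begin{definition}\label{def:order}
Let $\A$ be FxT-ISS. Its \emph{extinction order} $\nu$ is the least $N\geq1$ for which there are $\varepsilon,H>0$ and $\gamma\in\Ki$ such that all solutions obey, at $k=N$,
\begin{subequations}\label{eq:order}
\begin{align}
|x(k)|_\A&\leq H+\gamma(|u|_k),\label{eq:ordera}\\
|x(k)|_\A&\leq\gamma(|u|_k)\quad\text{if }|x(0)|_\A\leq\varepsilon.\label{eq:orderb}
\end{align}
\end{subequations}
By \eqref{eq:issb}, $\nu\leq M$ for every settling time $M$. \QEDB
\end{definition}

A single operator will serve all systems. For $1\leq N\leq M$, write $\equiv$ between integers for congruence modulo $N$, and read component indices modulo $N$. Let $p:=\lfloor(M-1)/N\rfloor$. For $j\in\mathbb Z$, set $a_j:=1$ if $j\equiv0$ and $a_j:=0$ otherwise. Set $p_j:=p$ if $j\equiv M$ and $p_j:=\infty$ otherwise. Define
\begin{equation}\label{eq:ring}
R_i(s):=\varrho_{i+1}(s_{i+1}),\quad \varrho_j(t):=\min\{[t-a_j]_+,p_j\}.
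\end{equation}
Thus $R$ is a ring with one dead zone and one saturation. We can now state the first main result.

\begin{theorem}\label{thm:lyap}
For $1\leq N\leq M$, the following are equivalent:
\begin{itemize}
\item[(a)] System \eqref{eq:sys} has an $(N,M)$-extinction Lyapunov function.
\item[(b)] $\A$ is FxT-ISS with settling time $M$, and $\nu\leq N$.
\item[(c)] System \eqref{eq:sys} has an $(N,M)$-extinction Lyapunov function with operator $R$.
\end{itemize}
If $g$ is continuous, the function in (c) can be taken continuous. In particular, $\A$ is FxT-ISS if and only if an extinction Lyapunov function exists, and the least possible number of components is $\nu$. \QEDB
\end{theorem}

\subsection{The Scalar Case}
In \cite{RP1}, a continuous positive definite $\psi$ is of class $\E^M_{\rm FxT}$ if $h_\psi(s):=\max_{0\leq t\leq s}[t-\psi(t)]_+$ satisfies $h_\psi^M\equiv0$. An extinction-based Lyapunov function is a continuous scalar $V$ with \eqref{eq:Va} and $V(x^+)\leq[V(x)-\psi(V(x))]_++\chi(|u|)$, for such a $\psi$ and some $\chi\in\Ki$.

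\begin{corollary}\label{cor:scalar}
Let $g$ be continuous. An extinction-based Lyapunov function with $\psi\in\E^M_{\rm FxT}$ exists if and only if $\A$ is FxT-ISS with settling time $M$ and $\nu=1$. In that case one exists with $\psi(s)=s-\min\{[s-1]_+,M-1\}$. \QEDB
\end{corollary}

\begin{remark}
For $u=0$, the necessity of \eqref{eq:ordera} with $k=1$ is \cite[Prop.~3(a)]{RP2}. The condition $\nu=1$ is restrictive. If $\A=\{0\}$ and $g(\cdot,0)$ is real analytic, it forces $g(\cdot,0)\equiv0$ by \eqref{eq:orderb}. For a nilpotent linear system, $\nu$ is the index of nilpotency, so every value of $\nu$ occurs. \QEDB
\end{remark}

\section{AN EXACT SMALL-GAIN THEOREM FOR FXT-ISS}
We now turn to interconnections
\begin{equation}\label{eq:net}
x_i^+=g_i(x_1,\dots,x_N,u),\qquad i=1,\dots,N,
\end{equation}
with $x_i\in\mathbb R^{n_i}$ and $\A=\A_1\times\dots\times\A_N$, where each $\A_i$ is nonempty and closed.

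\subsection{Main Assumption and Result}
\begin{assumption}\label{ass:net}
There are $V_i:\mathbb R^{n_i}\to\Rp$, $\underline\alpha,\overline\alpha,\chi\in\Ki$ and a gain operator $\Gamma$ such that $\underline\alpha(|x_i|_{\A_i})\leq V_i(x_i)\leq\overline\alpha(|x_i|_{\A_i})$ and
\[
V_i(x_i^+)\leq\Gamma_i\big(V_1(x_1),\dots,V_N(x_N)\big)+\chi(|u|)
\]
for all $i$, $x$ and $u$. \QEDB
\end{assumption}

We say that $\Gamma$ \emph{guarantees} a property if every interconnection satisfying Assumption~\ref{ass:net} with this $\Gamma$ has it. The second main result determines which operators guarantee FxT-ISS.

\begin{theorem}\label{thm:sg}
A gain operator $\Gamma$ guarantees FxT-ISS if and only if it satisfies (G1)--(G3). It guarantees FxT-ISS with settling time $M$ if and only if $\Gamma\in\E_N^M$.

In particular, an aggregated operator guarantees FxT-ISS if and only if (G1) holds and every cycle contains a bounded gain and a (possibly different) gain with a dead zone. \QEDB
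\end{theorem}

The setting of \cite[Thm.~2]{RP1} is $N=2$, with
\begin{equation}\label{eq:two}
V_i(x_i^+)\leq\max\{[V_i-\psi_i(V_i)]_+,\gamma_{ij}(V_j)\}+\chi(|u|)
\end{equation}
for $j\neq i$, where $\psi_i\in\E_{\rm FxT}^{M_i}$ and $V_i=V_i(x_i)$ on the right.

\begin{corollary}\label{cor:two}
Inequalities \eqref{eq:two} guarantee FxT-ISS if and only if $\gamma_{12}(\gamma_{21}(t))<t$ for all $t>0$, at least one of $\gamma_{12},\gamma_{21}$ is bounded, and at least one has a dead zone.

In that case there is $M_0\geq2$ such that both alternating compositions of $\gamma_{12}$ and $\gamma_{21}$ with $M_0$ factors vanish identically. For any such $M_0$, a settling time is
\begin{equation}\label{eq:twotime}
M_0+M_1+M_2-2 .
\end{equation}
For all $M_0\geq2$ and $M_1,M_2\geq1$, some such interconnection has no smaller settling time. \QEDB
\end{corollary}

The hypotheses of \cite[Thm.~2]{RP1} imply the first of the three conditions, and impose the other two on both gains. We can also treat estimates over a time window, as in \cite{RP2}.

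\begin{corollary}\label{cor:window}
Let $V:\mathbb R^n\to\Rp^N$ satisfy \eqref{eq:Va} and $\|V(x^+)\|\leq\sigma(\|V(x)\|)+\chi(|u|)$, with $\sigma,\chi\in\Ki$. Suppose that, for some integer $\tau\geq1$, all solutions and all $k\geq\tau$,
\[
V(x(k))\leq\Gamma\Big(\max_{k-\tau\leq\ell<k}V(x(\ell))\Big)+\chi(|u|_k)\one .
\]
If $\Gamma$ is a gain operator satisfying (G1)--(G3), then $\A$ is FxT-ISS, with settling time $\tau M$ whenever $\Gamma\in\E_N^M$. \QEDB
\end{corollary}

Theorem~2 of \cite{RP2} is the case $\Gamma(s)=(\gamma_{12}(s_2),\gamma_{21}(s_1))$. Indeed, its loop condition at zero input gives $\Gamma^{2q}\equiv0$ for some $q$, and Lemma~\ref{lem:agg}(a) applies.

\subsection{Worst-Case Settling Time}
Let $G$ be a directed graph on $N$ vertices with edge set $E$, and let $K$ be its number of cycles. Assign an integer $m_c\geq1$ to each cycle $c$. Call a max-type operator \emph{admissible} if $\gamma_e\equiv0$ for $e\notin E$ and, for each $c$, every walk of length $m_c$ along $c$ has zero gain. In other words, each cycle in isolation is extinct after $m_c$ steps. Let $T(G,m)$ be the least settling time that all admissible operators guarantee.

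\begin{theorem}\label{thm:time}
\begin{itemize}
\item[(a)] For all $G$ and $m$,
\begin{equation}\label{eq:upper}
T(G,m)\leq1+|E|+\sum_c\big[m_c-|c|-1\big]_+ .
\end{equation}
\item[(b)] If $G$ is strongly connected and $m_c\geq2KN$ for all $c$, then $T(G,m)\geq\sum_cm_c-2K^2N$.
\item[(c)] For every $k\geq1$ there is a graph with $3k$ vertices such that $T(G,m)>k2^{k+1}$ when all $m_c$ equal $4k^2+1$. \QEDB
\end{itemize}
\end{theorem}

\begin{remark}
Under the hypotheses of (b), $T(G,m)$ differs from $\sum_cm_c$ by at most a constant depending only on $G$. A complete graph has only $N^2$ gains, but it has at least $(N-1)!$ cycles, and all of them contribute. By (c), the settling time can be exponential in $N$ even if each cycle is extinct after $O(N^2)$ steps. \QEDB
\end{remark}

\subsection{Application: Saturations and Dead Zones}
Let ${\rm sat}$ be the projection of $\mathbb R^N$ onto $[-1,1]^N$, and let ${\rm dz}(x):=x-{\rm sat}(x)$. For entrywise nonnegative matrices $B,C$, consider
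\begin{equation}\label{eq:app}
x^+=B\,{\rm sat}(x)+C\,{\rm dz}(x)+u .
\end{equation}
Assumption~\ref{ass:net} holds with $V_i=|x_i|$ and $\Gamma(s)=B\,{\rm sat}(s)+C\,{\rm dz}(s)$, which is aggregated by sums. The gain $\gamma_{ij}$ has a dead zone exactly when $B_{ij}=0$, and is bounded exactly when $C_{ij}=0$. Moreover, for $u=r\one$ and $x\geq0$, system \eqref{eq:app} is $x^+=\Gamma_{[r]}(x)$, so FxT-ISS forces $\Gamma\in\E_N^M$ for some $M$. A nonnegative matrix is nilpotent exactly when its graph is acyclic. Hence \emph{the origin of \eqref{eq:app} is FxT-ISS if and only if $B$ and $C$ are nilpotent and (G1) holds.}

For instance, let $x_1^+=a\,{\rm sat}(x_2)+u_1$ and $x_2^+=b\,{\rm dz}(x_1)+u_2$, with $a>1$ and $b>0$. The loop gain $b[a\min\{t,1\}-1]_+$ is at most $b(a-1)t$, with equality at $t=1$. So this loop is FxT-ISS if and only if $b(a-1)<1$.

If $B\neq0$ then \eqref{eq:orderb} fails at $k=1$, and if $C\neq0$ then \eqref{eq:ordera} does. Thus, unless $B=C=0$, system \eqref{eq:app} has no scalar extinction-based Lyapunov function.

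\section{PROOFS}
\subsection{Proof of Lemma \ref{lem:E}}
\emph{Necessity.} Let $\Gamma\in\E_N^M$, so that $\Gamma^M\equiv0$. If $\Gamma(s)\geq s$, then $0=\Gamma^M(s)\geq s$. This gives (G1).

Suppose (G2) fails for $I$. A vector that is positive on $I$ dominates $t\one_I$ for some $t>0$, so its image is again positive on $I$. Then $\Gamma^M(\one_I)\neq0$, a contradiction.

Suppose (G3) fails for $I$. By monotonicity there is a single $r$ such that $\Gamma_i(r\one+t\one_I)\to\infty$ as $t\to\infty$, for all $i\in I$. So for each $t'$ there is $t$ with $\Gamma_{[r]}(r\one+t\one_I)\geq r\one+t'\one_I$. Using this $M$ times shows that $\Gamma_{[r]}^M$ is unbounded, a contradiction.

\emph{Sufficiency.} Assume (G1)--(G3).

\emph{Step 1.} Apply (G2) to $\{1,\dots,N\}$, delete the index obtained, and repeat. After relabeling, there is $t_0>0$ such that $\Gamma_k(s)=0$ whenever $s\leq t_0\one$ and $s_1=\dots=s_{k-1}=0$. By continuity, choose $\varepsilon>0$ with $\Gamma^k(\varepsilon\one)\leq t_0\one$ for $0\leq k\leq N$. By induction, the first $k$ components of $\Gamma^k(\varepsilon\one)$ vanish. Hence $\Gamma^N(\varepsilon\one)=0$.

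The same procedure with (G3) gives a possibly different labeling, in which $\Gamma_k$ is bounded on every set where $s_1,\dots,s_{k-1}$ are bounded. By induction, the first $k$ components of $\Gamma_{[r]}^k$ are bounded on $\Rp^N$. This proves \eqref{eq:Nsteps}.

\emph{Step 2.} By (G1) and compactness, $\delta>0$. For $k\geq N$, let $z^k:=\sup_s\Gamma^k(s)\in[0,H]^N$. Writing $\Gamma^{k+1}$ as $\Gamma^k\circ\Gamma$ and as $\Gamma\circ\Gamma^k$ gives
\[
z^{k+1}\leq z^k,\qquad z^{k+1}\leq\Gamma(z^k).
\]
Thus, whenever $\|z^k\|\geq\varepsilon$, the sum of the components drops by at least $\delta$ in the next step. This sum starts at most at $NH$, so $\|z^{N+q}\|<\varepsilon$ for $q:=\lfloor NH/\delta\rfloor$. By Step~1, $\Gamma^{2N+q}\equiv0$.

\emph{Step 3.} Let $M:=3N+q$ and $\omega(r):=\sup_s\|\Gamma_{[r]}^M(s)\|$. Then $\omega$ is nondecreasing and $\omega\leq\Lambda<\infty$. For $r\leq1$,
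\[
\omega(r)\leq\|\Gamma_{[r]}^{2N+q}(\Lambda(1)\one)\|,
\]
which tends to $0$ as $r\to0$ by continuity and Step~2. Any $\Ki$ majorant of $\omega$ serves as $\kappa$. \QEDA

\subsection{Proof of Lemma \ref{lem:agg}}
(a) Necessity follows by taking $r=0$. Conversely, let $\Gamma^M\equiv0$. Extend each $\gamma_{ij}$ to $[0,\infty]$ by its limit, and give $\mu_i$ the value $\infty$ at points with an infinite coordinate. These extensions are continuous. So $(r,s)\mapsto\Gamma_{[r]}(s)$ extends to a continuous monotone map $\Rp\times[0,\infty]^N\to[0,\infty]^N$. The function $\omega(r):=\|\Gamma_{[r]}^M(\infty\one)\|\in[0,\infty]$ is continuous, nondecreasing, and equal to $\sup_s\|\Gamma_{[r]}^M(s)\|$. In particular $\omega(0)=0$.

Component $i$ of $\Gamma_{[r]}(s)$ is infinite exactly when $s_j=\infty$ and $\gamma_{ij}$ is unbounded for some $j$. Hence the set of infinite components of $\Gamma_{[r]}^k(\infty\one)$ does not depend on $r$. Therefore $\omega$ is finite, and it has a $\Ki$ majorant.

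(b) We have $\Gamma_i(t\one_I)=0$ for some $t>0$ exactly when all $\gamma_{ij}$, $j\in I$, have dead zones. So (G2) says that, in the graph of edges without a dead zone, every nonempty vertex set $I$ has a vertex with no predecessor in $I$. This means that the graph is acyclic. In the same way, (G3) says that the graph of edges with unbounded gain is acyclic.

(c) We recall the standard argument \cite{Ruf}. Suppose $\Gamma(s)\geq s\neq0$. Each $i$ with $s_i>0$ has a predecessor $j$ with $\gamma_{ij}(s_j)\geq s_i$, and then $s_j>0$. Following predecessors produces a cycle $c$, started at some $i$, with $\gamma_c(s_i)\geq s_i>0$. Conversely, suppose $\gamma_c(t)\geq t>0$. Put $t$ at the starting vertex, its successive images at the other vertices of $c$, and $0$ elsewhere. This vector satisfies $\Gamma(s)\geq s$. \QEDA

\subsection{Proof of Theorem \ref{thm:lyap}}
\emph{(a)$\Rightarrow$(b).} This part does not use $N\leq M$. Let $v(k):=V(x(k))$. By \eqref{eq:Vb} and monotonicity,
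\[
v(k)\leq\Gamma_{[r]}^k(v(0)),\qquad r:=\chi(|u|_k).
\]
For $k\geq M$ this gives $\|v(k)\|\leq\kappa(r)$. For $k<M$ it gives $\|v(k)\|\leq\max\{\omega(\|v(0)\|),\omega(r)\}$, where $\omega(t):=\max_{j<M}\|\Gamma_{[t]}^j(t\one)\|$ is a gain. With \eqref{eq:Va}, we obtain \eqref{eq:iss}.

Next we use \eqref{eq:Nsteps}. We have $|x(N)|_\A\leq\theta(|u|_N)$, where $\theta:=\alpha_1^{-1}\circ\Lambda\circ\chi$ is finite and nondecreasing. Since $[\theta-\theta(1)]_+$ has a $\Ki$ majorant, \eqref{eq:ordera} holds at $k=N$. If $\alpha_2(|x(0)|_\A)\leq\varepsilon$, then $\|v(N)\|\leq\|\Gamma_{[r]}^N(\varepsilon\one)\|$ with $r=\chi(|u|_N)$. The right side is a gain as a function of $r$. This yields \eqref{eq:orderb}, with radius $\alpha_2^{-1}(\varepsilon)$. Hence $\nu\leq N$.

\emph{(b)$\Rightarrow$(c).} We proceed in four steps.

\emph{Step 1: $R\in\E_N^M$.} For $i\in\{0,\dots,N-1\}$,
\[
(R^M(s))_i=\varrho_{i+1}\circ\dots\circ\varrho_{i+M}(s_{i+M}).
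\]
Since $i+1\leq M\leq i+M$, the map $\varrho_M$ occurs, and its output is at most $p$. The maps applied after it do not increase their argument. They include $\varrho_{pN},\dots,\varrho_{2N},\varrho_N$, each of which is at most $[t-1]_+$. Hence $R^M\equiv0$. As $R$ is max-type, Lemma~\ref{lem:agg}(a) applies.

\emph{Step 2: storage functions.} Write $d(x):=|x|_\A$. Apply \eqref{eq:issa} from time $\nu$ on, and use $\alpha(a+b)\leq\alpha(2a)+\alpha(2b)$. After enlarging $H$ and $\gamma$, this shows that \eqref{eq:order} holds for all $k\geq N$. We may assume that the same $\gamma$ works in \eqref{eq:iss}, and that $H\geq\max\{\varepsilon,\alpha(\varepsilon)\}$.

Let $\eta(r):=\gamma(r)+r$, and let $\varphi_k(x,u)$ be the solution at time $k$ from $x$. Define
\[
D_k(x):=\sup_{u(\cdot)}\Big[d(\varphi_k(x,u))-\sum_{j<k}\eta(|u(j)|)\Big]_+ .
\]
The sum is at least $\gamma(|u|_k)+|u|_k$. So \eqref{eq:iss} and \eqref{eq:order} give
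\begin{subequations}\label{eq:D}
\begin{align}
&D_0=d,\qquad D_k\leq\alpha\circ d,\qquad D_M=0,\label{eq:Da}\\
&D_k\leq H\quad\text{for }k\geq N,\label{eq:Db}\\
&D_k(x)=0\quad\text{for }k\geq N,\ d(x)\leq\varepsilon.\label{eq:Dc}
\end{align}
\end{subequations}
Restricting the supremum in $D_{k+1}(x)$ to sequences with first value $u\in\mathbb R^m$ gives
\begin{equation}\label{eq:shift}
D_k(g(x,u))\leq D_{k+1}(x)+\eta(|u|).
\end{equation}
By \eqref{eq:issa}, sequences with $|u|_k>\alpha(d(x))$ contribute zero to $D_k(x)$. So, for $x$ in a bounded set, the supremum can be taken over one compact subset of $(\mathbb R^m)^k$. Hence $D_k$ is continuous if $g$ is.

\emph{Step 3: the function $V$.} Let $f(t):=\min\{1,t/\varepsilon\}$. For each $i$, let $k_i\in\{0,\dots,N-1\}$ satisfy $k_i\equiv i-M$. Set $V_i:=P_i+U_i$, where
\[
P_i:=\sum_{0\leq k<M,\ k\equiv i}f(D_k),\qquad U_i:=[D_{k_i}-H]_+ .
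\]
Then $V$ is continuous if $g$ is, and $\|V\|\leq(1+M/\varepsilon)\,\alpha\circ d$. Moreover $V_0\geq f(d)$ and $V_M\geq[d-H]_+$. Using the first bound when $d\leq H+1$ and the second otherwise, we get $\|V\|\geq d/(H+1)$. This proves \eqref{eq:Va}.

\emph{Step 4: dissipation.} Fix $x$, $u$ and $i$. Put $j:=i+1$ and $\chi:=(1+M/\varepsilon)\eta$. Functions without an argument are evaluated at $x$. By \eqref{eq:shift}, $D_M=0$, and $f(a+b)\leq f(a)+b/\varepsilon$,
\begin{equation}\label{eq:key}
V_i(g(x,u))\leq P_j'+[D_{k_i+1}-H]_++\chi(|u|),
\end{equation}
where $P_j':=\sum_{1\leq k<M,\ k\equiv j}f(D_k)$. We claim that
\begin{equation}\label{eq:claim}
P_j'+U_j=[V_j-a_j]_+ .
\end{equation}
If $j\not\equiv0$, then $a_j=0$ and $P_j'=P_j$. If $j\equiv0$ and $d>\varepsilon$, then $f(D_0)=1$, so $P_j'=P_j-1\geq0$. In both cases \eqref{eq:claim} follows. Now let $j\equiv0$ and $d\leq\varepsilon$. Every index in $P_j'$ is at least $N$, so $P_j'=0$ by \eqref{eq:Dc}. Also $U_j=0$, since $D_{k_j}\leq\alpha(\varepsilon)\leq H$. Then $V_j=f(d)\leq1$, and both sides of \eqref{eq:claim} vanish.

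If $j\not\equiv M$, then $k_i+1=k_j$. The first two terms on the right of \eqref{eq:key} then add up to $P_j'+U_j=\varrho_j(V_j)$.

If $j\equiv M$, then $k_i+1=N$, and the second term vanishes by \eqref{eq:Db}. The sum $P_j'$ has exactly $p$ terms, each at most $1$. With \eqref{eq:claim}, this gives $P_j'\leq\min\{[V_j-a_j]_+,p\}=\varrho_j(V_j)$.

Thus \eqref{eq:Vb} holds with $\Gamma=R$, which proves (c).

The implication (c)$\Rightarrow$(a) is immediate. For the last assertion, (a)$\Rightarrow$(b) shows that any extinction Lyapunov function has at least $\nu$ components, and (b)$\Rightarrow$(c) applies with $N=\nu\leq M$. \QEDA

\subsection{Proof of Corollary \ref{cor:scalar}}
If $\psi\in\E^M_{\rm FxT}$, then $h_\psi\in\E_1^M$ by Lemma~\ref{lem:agg}(a). So an extinction-based function is a $(1,M)$-extinction Lyapunov function. Conversely, for $N=1$ we have $R(s)=\min\{[s-1]_+,M-1\}$. The function $\psi={\rm id}-R$ is continuous and positive definite, and $[s-\psi(s)]_+=h_\psi(s)=R(s)$. Now apply Theorem~\ref{thm:lyap}. \QEDA

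\subsection{Proof of Theorem \ref{thm:sg}}
Under Assumption~\ref{ass:net}, $V=(V_1,\dots,V_N)$ satisfies \eqref{eq:Vb}, and it satisfies \eqref{eq:Va} with $\alpha_1(t)=\underline\alpha(t/\sqrt N)$ and $\alpha_2=\overline\alpha$. If $\Gamma\in\E_N^M$, the proof of (a)$\Rightarrow$(b) above gives FxT-ISS with settling time $M$.

Conversely, consider the continuous system
\begin{equation}\label{eq:test}
x_i^+=\Gamma_i(|x_1|,\dots,|x_N|)+u,\qquad x_i,u\in\mathbb R .
\end{equation}
It satisfies Assumption~\ref{ass:net} with $\A_i=\{0\}$ and $V_i=|x_i|$. For $x(0)=s\geq0$ and constant input $r\geq0$, its solution is $\Gamma_{[r]}^k(s)$. So if it has settling time $M$, then \eqref{eq:issb} gives $\Gamma\in\E_N^M$. The remaining assertions follow from Lemmas~\ref{lem:E} and~\ref{lem:agg}. \QEDA

\subsection{Proof of Theorem \ref{thm:time}}
Call a walk $w$ \emph{live} if $\gamma_w\not\equiv0$. For max-type $\Gamma$, component $i$ of $\Gamma^M(s)$ is the maximum of $\gamma_w(s_j)$ over all $j$ and all walks $w$ of length $M$ from $j$ to $i$. By Theorem~\ref{thm:sg} and Lemma~\ref{lem:agg}(a), $\Gamma$ guarantees settling time $M$ exactly when it has no live walk of length $M$. Initial segments of live walks are live. We write $q\preceq w$ if the edge sequence of the walk $q$ is a subsequence, not necessarily contiguous, of that of $w$.

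\begin{lemma}\label{lem:walk}
(i) For an admissible operator, if $w$ is live and $q\preceq w$, then $q$ is live. (ii) For every walk $w$ there is a max-type operator whose live walks are exactly the walks $q\preceq w$. \QEDB
\end{lemma}

\emph{Proof.} (i) One round of a cycle has gain at most ${\rm id}$. Otherwise $\gamma_c(t)>t$ for some $t$, and any number of rounds would be live. Every nonempty closed walk contains a round of a cycle as a contiguous block. Deleting this block leaves a closed walk and does not decrease the gain. By induction, all closed walks have gain at most ${\rm id}$.

If $q\preceq w$, the parts of $w$ between consecutive edges of $q$ are closed or empty. Hence $\gamma_w\leq\gamma_{w''}\circ\gamma_q\circ\gamma_{w'}$, where $w'$ and $w''$ are the parts before and after $q$. So $\gamma_q\equiv0$ would force $\gamma_w\equiv0$.

(ii) Let $w=e_1\cdots e_L$ and $\ell_t:=L+1-t$. Put
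\[
\gamma_e(s):=\max_{t:\,e_t=e}\ \ell_t\min\{1,[s-\ell_t]_+\},
\]
with $\gamma_e\equiv0$ if $e$ does not occur in $w$. For $0\leq t'\leq L$, we have $\gamma_e(\ell_{t'})=\ell_t$, where $t$ is the first position after $t'$ with $e_t=e$. The value is $0$ if there is no such position. All these gains are constant on $[\ell_0,\infty)$, so $q$ is live exactly when $\gamma_q(\ell_0)>0$. This says that the greedy left-to-right matching of $q$ into $w$ succeeds, that is, $q\preceq w$. \QEDA

\emph{Proof of (a).} Let $w=e_1\cdots e_L$ be live for an admissible operator. Let $\lambda_c(t)$ be the largest length of a walk $q\preceq e_1\cdots e_t$ along $c$. It is nondecreasing in $t$, and $\lambda_c(L)\leq m_c-1$ by Lemma~\ref{lem:walk}(i).

Call $t$ a \emph{repeat} if $e:=e_t$ occurs earlier in $w$, and let $t'<t$ be its latest earlier position. The walk $e_{t'+1}\cdots e_{t-1}$ leads from the head of $e$ to its tail. Deleting closed blocks leaves a path $\pi$ with the same endpoints, which is empty if $e$ is a self-loop. Assign $t$ to the cycle $c=\pi e$. We claim that
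\begin{equation}\label{eq:progress}
\lambda_c(t)\geq\max\{|c|,\lambda_c(t-1)\}+1 .
\end{equation}
First, $e\pi e\preceq e_1\cdots e_t$, so $\lambda_c(t)\geq|c|+1$. Next, let $q\preceq e_1\cdots e_{t-1}$ be a walk along $c$. If $q$ avoids $e$, then $|q|<|c|$. Otherwise write $q=q'q''$, where $q'$ ends with the last occurrence of $e$ in $q$. By the choice of $t'$, we have $q'\preceq e_1\cdots e_{t'}$. Also, $q''$ is an initial segment of $\pi$. So $q'\pi e\preceq e_1\cdots e_t$ is a walk along $c$ that is longer than $q$. This proves \eqref{eq:progress}.

If $r_c\geq1$ repeats are assigned to $c$, then \eqref{eq:progress} gives $|c|+r_c\leq m_c-1$. At most $|E|$ positions are not repeats. Hence $L\leq|E|+\sum_c[m_c-|c|-1]_+$, which proves \eqref{eq:upper}.

\emph{Proof of (b).} By Lemma~\ref{lem:walk}(ii), $T(G,m)>|w|$ for every walk $w$ in $G$ with the following property: for each $c$, all walks $q\preceq w$ along $c$ have $|q|<m_c$.

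Put $n_c:=\lfloor(m_c-1)/|c|\rfloor-2(K-1)$. Since $|c|\leq N$, we have $n_c\geq1$. Let $w$ visit the cycles in any order, making $n_c$ rounds of $c$ and moving to the next cycle by a path. Fix $c$. Apart from its own block, $w$ consists of $K-1$ blocks on other cycles and $K-1$ paths. Each of these pieces omits an edge of $c$, so it supplies fewer than $|c|$ edges to a walk $q\preceq w$ along $c$. Hence $|q|\leq(n_c+2(K-1))|c|\leq m_c-1$. Finally,
\[
|w|\geq\sum_cn_c|c|\geq\sum_c(m_c-2KN).
\]

\emph{Proof of (c).} Take vertices $z_l,y_l^0,y_l^1$ for $1\leq l\leq k$, with edges $z_l\to y_l^0\to z_{l+1}$ and $z_l\to y_l^1\to z_{l+1}$, where $z_{k+1}:=z_1$. The cycles have length $2k$ and correspond to words $b\in\{0,1\}^k$. Let $w$ start at $z_1$ and make one round of each cycle, in lexicographic order. Then $|w|=k2^{k+1}$.

Fix $b$. The rounds whose words agree with $b$ in the first $l$ digits form a contiguous block $w_l$, with $w_0=w$ and $|w_k|=2k$. Within $w_{l-1}$, the edge $z_l\to y_l^{b_l}$ occurs only in $w_l$. Let $q\preceq w_{l-1}$ be a walk along the cycle $b$. Delete the edges of $q$ before its first use and after its last use of this edge, or all of $q$ if it is unused. This removes at most $4k-2$ edges and leaves a subsequence of $w_l$. Doing so for $l=1,\dots,k$ shows that every walk $q\preceq w$ along $b$ has $|q|\leq2k+k(4k-2)=4k^2$. As in (b), $T(G,m)>|w|$. \QEDA

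\subsection{Proof of Corollary \ref{cor:two}}
Inequalities \eqref{eq:two} imply Assumption~\ref{ass:net} for the max-type operator with $\gamma_{ii}=h_{\psi_i}$. Each $h_{\psi_i}$ is bounded, has a dead zone, and satisfies $h_{\psi_i}(t)<t$ for $t>0$, by Lemmas~\ref{lem:E} and~\ref{lem:agg} with $N=1$. If $\gamma_{21}(\gamma_{12}(s))\geq s>0$, then $t:=\gamma_{12}(s)>0$ satisfies $\gamma_{12}(\gamma_{21}(t))\geq t$. So the stated contraction condition covers both starting vertices. Sufficiency now follows from Theorem~\ref{thm:sg} and Lemma~\ref{lem:agg}(c). For necessity, apply the same results to the operator with $\gamma_{11}=\gamma_{22}=0$, whose interconnections all satisfy \eqref{eq:two}. Some iterate of this operator vanishes, which gives $M_0$.

In a live walk, the self-loops at $1$, the self-loops at $2$, and the remaining edges form three walks. By Lemma~\ref{lem:walk}(i), their lengths are at most $M_1-1$, $M_2-1$ and $M_0-1$. This gives \eqref{eq:twotime}.

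For sharpness, let $w$ consist of $M_1-1$ self-loops at $1$, the edge $1\to2$, $M_2-1$ self-loops at $2$, and $M_0-2$ further edges between the two vertices. Take the operator of Lemma~\ref{lem:walk}(ii). Then $\gamma_{ii}^{M_i}\equiv0$, so $\psi_i:={\rm id}-\gamma_{ii}\in\E_{\rm FxT}^{M_i}$. The alternating compositions with $M_0$ factors vanish, and system \eqref{eq:test} satisfies \eqref{eq:two}. Since $w$ is live, every settling time exceeds $|w|=M_0+M_1+M_2-3$. \QEDA

\subsection{Proof of Corollary \ref{cor:window}}
By Lemma~\ref{lem:E}, $\Gamma\in\E_N^M$ for some $M$. We use tail maxima, as in the proof of \cite[Thm.~2]{RP2}. Fix $L\geq\tau M$, and let $r:=\chi(|u|_L)$ and $S(k):=\max_{k\leq\ell\leq L}V(x(\ell))$. Then $S(k+\tau)\leq\Gamma_{[r]}(S(k))$ whenever $k+\tau\leq L$. Hence $\|V(x(L))\|\leq\|S(\tau M)\|\leq\kappa(r)$, which gives \eqref{eq:issb} with settling time $\tau M$. For the finitely many earlier times, iterating the one-step growth bound gives \eqref{eq:issa}. \QEDA

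\section{CONCLUSIONS}
One-step extinction inequalities characterize FxT-ISS in discrete time when the Lyapunov function is vector valued, and the least number of components is the extinction order. For finite networks, a continuous monotone gain operator guarantees FxT-ISS exactly when it satisfies the classical condition (G1), a condition near zero, and a condition at infinity. For max-type gains, the settling time is bounded by a sum over the cycles. We determined the worst-case settling time exactly for two subsystems. For strongly connected graphs with large cycle extinction times, we determined it up to a constant depending on the graph.

\begin{thebibliography}{99}
\bibitem{JW} Z.-P. Jiang and Y. Wang, ``Input-to-state stability for discrete-time nonlinear systems,'' \emph{Automatica}, vol.~37, 2001.
\bibitem{Pol} A. Polyakov, ``Nonlinear feedback design for fixed-time stabilization of linear control systems,'' \emph{IEEE Trans. Autom. Control}, vol.~57, 2012.
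\bibitem{EP} D. Efimov and A. Polyakov, ``On converse Lyapunov theorem for fixed-time input-to-state stability,'' HAL preprint hal-04274297.
\bibitem{TKP} M. Tang, M. Krstic, and J. I. Poveda, ``A Lyapunov-based small-gain theorem for fixed-time stability,'' arXiv:2511.23474, 2025. See also arXiv:2512.21314.
\bibitem{LH} J. Lee and W. M. Haddad, ``Fixed time stability and optimal stabilisation of discrete autonomous systems,'' \emph{Int. J. Control}, vol.~96, 2023.
\bibitem{TM} F. Tatari and H. Modares, ``Deterministic and stochastic fixed-time stability of discrete-time autonomous systems,'' \emph{IEEE/CAA J. Autom. Sinica}, vol.~10, 2023.
\bibitem{MM} F. Mazenc and M. Malisoff, ``Fixed-time input-to-state stabilization of discrete-time systems,'' \emph{IEEE Control Syst. Lett.}, 2024.
\bibitem{Mo1} Y. Mo, R. Xing, H. Hou, and S. Dasgupta, ``Finite time input-to-state stability of discrete time autonomous systems,'' \emph{IEEE Control Syst. Lett.}, vol.~7, 2023.
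\bibitem{Mo2} Y. Mo, W. Yu, and S. Dasgupta, ``A Lyapunov-based small-gain theorem for finite time input-to-state stability of discrete time infinite networks,'' in \emph{Proc. IEEE CDC}, 2024, pp.~5120--5125.
\bibitem{RP1} S. Rubaiyat and J. I. Poveda, ``Fixed-time ISS for interconnected discrete-time systems, Part I: Extinction-based Lyapunov functions,'' arXiv:2610.00657, 2026.
\bibitem{RP2} S. Rubaiyat and J. I. Poveda, ``Fixed-time ISS for interconnected discrete-time systems, Part II: Finite-horizon Lyapunov functions,'' arXiv:2610.00660, 2026.
\bibitem{Bel} R. Bellman, ``Vector Lyapunov functions,'' \emph{J. SIAM Control}, vol.~1, 1962.
\bibitem{DRW} S. Dashkovskiy, B. S. R\"uffer, and F. R. Wirth, ``An ISS small gain theorem for general networks,'' \emph{Math. Control Signals Syst.}, vol.~19, 2007.
\bibitem{Ruf} B. S. R\"uffer, ``Monotone inequalities, dynamical systems, and paths in the positive orthant of Euclidean $n$-space,'' \emph{Positivity}, vol.~14, 2010.
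\bibitem{LHJ} T. Liu, D. J. Hill, and Z.-P. Jiang, ``Lyapunov formulation of the large-scale, ISS cyclic-small-gain theorem: The discrete-time case,'' \emph{Syst. Control Lett.}, vol.~61, 2012.
\bibitem{AGH} M. Akian, S. Gaubert, and A. Hochart, ``Hypergraph conditions for the solvability of the ergodic equation for zero-sum games,'' arXiv:1510.05396, 2015.
\bibitem{Rob} F. Robert, \emph{Discrete Iterations: A Metric Study}. Springer, 1986.
\bibitem{Wil} J. C. Willems, ``Dissipative dynamical systems, Part I: General theory,'' \emph{Arch. Ration. Mech. Anal.}, vol.~45, 1972.
\bibitem{GGLW} R. Geiselhart, R. H. Gielen, M. Lazar, and F. R. Wirth, ``An alternative converse Lyapunov theorem for discrete-time systems,'' \emph{Syst. Control Lett.}, vol.~70, 2014.
\end{thebibliography}

\end{document}
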